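\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\QED}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Uniform Error Bounds and Global Selections for Affine Variational Inequalities on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} This paper answers a question suggested by the local error bound of Y.~Lim, H.~N.~Tuan, and N.~D.~Yen [\textit{Local error bounds for affine variational inequalities on Hilbert spaces}, arXiv:2304.08884]: what can be said about an affine variational inequality if that bound is uniform in the constant term $q$? In finite dimensions the solution must be unique. In a Hilbert space it need not be. We prove that every solution set has dimension equal to the Fredholm index of the operator and is either a singleton or unbounded. Moreover, a solution can be chosen as a piecewise affine function of $q$ on the whole space, although the solution sets may be disconnected and a local choice may have no continuous extension. The proofs rest on a topological theorem about normal mappings between spaces of different dimensions. That theorem also gives Lipschitzian local selections under second-order cone and semidefinite constraints.
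\end{quote}

\section{Introduction}

\textit{Error bounds} estimate the distance to a solution set by a computable residual. For finite-dimensional affine variational inequalities (AVIs), the basic local error bound goes back to Robinson~\cite{Ro81} and to Luo and Tseng~\cite{LT}. Yen and Yang~\cite{YY} began the study of \textit{infinite-dimensional AVIs} and asked for error bounds and stability theorems in that setting. Lim, Tuan, and Yen~\cite{LTY} treated the AVI given by a polyhedral convex set $C$ in a Hilbert space, a bounded operator $M$ with closed range, and a vector $q$. They found $\varepsilon,c>0$ such that the solution set $S(q)$ and the residual $R_q(x)=x-P_C(x-Mx-q)$ satisfy
\begin{equation}\label{EB}
d(x,S(q))\le c\|R_q(x)\|\quad\mbox{whenever}\quad\|R_q(x)\|\le\varepsilon.
\end{equation}

The constant $c$ produced by their proof is independent of $q$, but $\varepsilon$ is not. We ask \textit{what structure the solutions must have when both constants are independent of $q$}. This uniformity is equivalent to $S$ being Lipschitzian with nonempty values.

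In finite dimensions, the answer is unique solvability. This was shown by Gowda and Sznajder~\cite{GS}, following work of Robinson~\cite{Ro92} and of Murthy, Parthasarathy, and Sabatini~\cite{MPS}. The local counterpart, that the Aubin property implies local uniqueness, is due to Dontchev and Rockafellar~\cite{DR96}. It was extended to second-order cone and semidefinite programs in~\cite{SOCP,SDP}, and to all $C^2$-cone reducible subsets of $\R^n$ by Ma and Sun~\cite{MS}.

These uniqueness theorems fail in a Hilbert space, as one sees by taking $C=\ell_2$ and letting $M$ be the backward shift. The general selection theorems of Michael~\cite{Mi} and Dontchev~\cite{Do} offer no substitute, since they require convex or locally convex values. Nor is it enough that the graph of $S$ is a finite union of generalized polyhedral sets, which is the property behind~\eqref{EB}; see Example~\ref{Ex1}.

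Our aim is to show that uniqueness is replaced by an \textit{index formula} and a \textit{global piecewise affine selection}. We proceed in three steps. First, we prove that a metrically regular normal mapping over any closed convex cone, acting between Euclidean spaces, has a right inverse up to homotopy. For spaces of equal dimension, the closest earlier result is the theorem of Ma and Sun that such mappings have local degree $\pm1$ \cite[Section~3]{MS}. For unequal dimensions, our result forces the mapping to vanish on a ray. Second, we construct exact right inverses by going to infinity along that ray, where the dimension of the problem drops. Third, we reduce the Hilbert space problem to this situation, and the difference of dimensions enters the Fredholm index of $M$.

Section~\ref{S2} states the main results and gives two examples. Section~\ref{S3} studies normal mappings. The main results are deduced in Section~\ref{S4}.

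\section{Preliminaries and the Main Results}\label{S2}

All spaces are real Hilbert spaces, and finite-dimensional ones are called Euclidean. We write $d(x,Z)$ for the distance to a set $Z$, with $d(x,\emptyset)=+\infty$, and $h$ for the Hausdorff distance. The symbol $\dim Z$ denotes the covering dimension, which is the usual dimension for a finite union of polyhedra.

For a nonempty closed convex set $C$, let $P_C$, $N_C$, and $C^\infty$ be the metric projection, the normal cone operator, and the recession cone. The mapping $z\mapsto(P_Cz,z-P_Cz)$ is a bi-Lipschitzian homeomorphism onto ${\rm gph}\,N_C$. If $K$ is a closed convex cone with polar $K^\circ$, then $z=P_Kz+P_{K^\circ}z$ and the two terms are orthogonal.

A set is \textit{polyhedral convex} if it is a finite intersection of closed half-spaces. We call $C$ a \textit{cylinder} if $C=C_0+E^\perp$, where $C_0$ is a nonempty closed convex subset of a finite-dimensional subspace $E$. Every nonempty polyhedral convex set is a cylinder with $C_0$ polyhedral.

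A continuous mapping is \textit{piecewise affine} if at each point it agrees with one of finitely many continuous affine mappings. Such mappings are Lipschitzian, and their sums and compositions are piecewise affine. Let $C$ be a polyhedral convex set in a Euclidean space. Then the space is covered by finitely many full-dimensional polyhedra on each of which $P_C$ is affine. Also, for every $z$ there is a polyhedral convex cone $K$ with
\begin{equation}\label{crit}
P_C(z+z')=P_Cz+P_Kz'\quad\mbox{for all small }z';
\end{equation}
see~\cite[Section~4.1]{FP}.

Let $M:X\to X$ be a bounded linear operator, and let $C\subset X$ be nonempty, closed, and convex. The solution set of the AVI with data $\{M,q,C\}$ is
$$S(q)=\{x\in C:\ \langle Mx+q,x'-x\rangle\ge0\ \ \forall x'\in C\}.$$
We say that $(M,C)$ has a \textit{uniform error bound} if there are $\varepsilon,c>0$ such that~\eqref{EB} holds for all $x,q\in X$. If the range of a bounded operator has finite codimension, then it is closed. In that case we put
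$${\rm ind}\,M=\dim\ker M-{\rm codim}\,M(X)\in\mathbb Z\cup\{+\infty\}.$$

Our main results on AVIs are as follows.

\begin{Theorem}\label{T1}
Suppose that $C$ is a cylinder and $(M,C)$ has a uniform error bound. Then $M(X)$ has finite codimension and $k:={\rm ind}\,M\ge0$. For every $q\in X$, one has $\dim S(q)\ge k$, and $S(q)$ is unbounded if $k>0$.

If $C$ is polyhedral convex, then every nonempty relatively open subset of $S(q)$ has dimension exactly $k$, and $S(q)$ is a singleton if $k=0$.
\end{Theorem}

\begin{Theorem}\label{T2}
Suppose that $C$ is polyhedral convex and $(M,C)$ has a uniform error bound. Then there is a piecewise affine mapping $s:X\to X$ such that $s(q)\in S(q)$ for every $q\in X$.
\end{Theorem}

Thus, under the assumptions of Theorem~\ref{T2}, one bounded solution set forces unique solvability for all $q$. In finite dimensions $k=0$, and we recover the theorem of~\cite{GS}. The characterization of the metric projection gives
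\begin{equation}\label{Rinv}
R_q^{-1}(y)=y+S(q+My-y),
\end{equation}
so both theorems also describe the inverse of the residual mapping studied in~\cite{LTY}.

The method has a local version for nonlinear problems with curved constraints. Let $\mathcal K$ be the class of cones in Euclidean spaces that are linearly isometric to finite products of polyhedral convex cones, second-order cones, and cones of positive semidefinite matrices. This class is closed under taking polars. As in~\cite[Definition~3.135]{BS}, we call $C$ \textit{reducible at $\bar x$ to a cone $K\subset E$} if $C=\Xi^{-1}(K)$ near $\bar x$, where $\Xi$ is a $C^2$ mapping into $E$ with $\Xi(\bar x)=0$ and $\Xi'(\bar x)$ surjective.

A multifunction $G$ has the \textit{Aubin property} at $(\bar q,\bar x)\in{\rm gph}\,G$ if, for some $\ell$, one has $d(x,G(q'))\le\ell\|q-q'\|$ for all $q,q'$ near $\bar q$ and all $x\in G(q)$ near $\bar x$.

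\begin{Theorem}\label{T3}
Let $F:X\to X$ be of class $C^1$, and put $S_F(q)=\{x\in C:\ -F(x)-q\in N_C(x)\}$. Suppose that $C$ is reducible at $\bar x$ to a cone of $\mathcal K$ and $S_F$ has the Aubin property at $(\bar q,\bar x)$. Then $S_F$ has a Lipschitzian selection $s$ near $\bar q$ with $s(\bar q)=\bar x$. If $\bar x$ is isolated in $S_F(\bar q)$, then the graphs of $S_F$ and $s$ coincide near $(\bar q,\bar x)$.
\end{Theorem}

We do not know whether a uniform error bound yields a continuous selection for every cylinder.

\medskip
The proofs use the following notions.

\begin{Definition}{\rm
A continuous mapping $f$ is \textit{regular} if there is $\kappa>0$ such that
\begin{equation}\label{reg}
d(z,f^{-1}(y))\le\kappa\|f(z)-y\|\quad\mbox{for all }z,y.
\end{equation}
It is \textit{regular around $\bar z$} if this holds for all $(z,y)$ near $(\bar z,f(\bar z))$. Given bounded linear operators $A,B:E\to W$ and a nonempty closed convex set $C\subset E$, we call
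$$f_C(z)=AP_Cz+B(z-P_Cz)$$
a \textit{normal mapping}. Robinson's normal map~\cite{Ro92} is the case where $B$ is the identity.}
\end{Definition}

A regular mapping is surjective. A positively homogeneous mapping that is regular around $0$ is regular. Between Euclidean spaces, \eqref{reg} with a fixed $\kappa$ passes to locally uniform limits $f_j\to f$: take a cluster point of points of $f_j^{-1}(y)$ nearest to $z$.

\begin{Lemma}\label{LG}{\rm (See~\cite[Sections~3E and~5E]{DR})}
A continuous mapping $f$ is regular around $\bar z$ if and only if $f^{-1}$ has the Aubin property at $(f(\bar z),\bar z)$. In that case $f+e$ is regular around $\bar z$ whenever $e$ has arbitrarily small Lipschitz constants on sufficiently small neighborhoods of $\bar z$.
\end{Lemma}

\begin{Lemma}\label{equiv}
The following properties are equivalent:

{\rm (a)} $(M,C)$ has a uniform error bound;

{\rm (b)} $S$ has nonempty values and $h(S(q),S(q'))\le\ell\|q-q'\|$ for some $\ell$ and all $q,q'$;

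{\rm (c)} the mapping $f(z)=MP_Cz+z-P_Cz$ is regular.
\end{Lemma}

\Proof If $x\in S(q)$, then $\|R_{q'}(x)\|\le\|q-q'\|$. So (a) gives $d(x,S(q'))\le c\|q-q'\|$ when $\|q-q'\|\le\varepsilon$. Since $x_0\in S(-Mx_0)$ for $x_0\in C$, we get (b) by subdividing segments. Conversely, (b) and~\eqref{Rinv} give
$$d(x,S(q))\le(1+\ell+\ell\|M\|)\|R_q(x)\|\quad\mbox{for all }x,q.$$
Finally,
\begin{equation}\label{corr}
P_C\mbox{ maps }f^{-1}(-q)\mbox{ onto }S(q),\mbox{ with inverse }x\mapsto x-Mx-q.
\end{equation}
Both mappings are Lipschitzian, the second one jointly in $(x,q)$. Hence (b) is equivalent to the same property of $f^{-1}$, which is (c). \QED

Every normal mapping $f_{C_0}:\R^n\to\R^m$ arises from an AVI on a Hilbert space. Identify $\ell_2$ with $\R^n\times\ell_2$ in the domain and with $\R^m\times\ell_2$ in the range, and put
\begin{equation}\label{real}
X=\R^n\times\ell_2,\quad C=C_0\times\ell_2,\quad M(x,u,v)=(-u,\,Ax+Bu,\,v).
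\end{equation}
Then
$$S(q_1,q_2,q_3)=\{(P_{C_0}z,\ q_1+z-P_{C_0}z,\ -q_3):\ f_{C_0}(z)=-q_2-Bq_1\}.$$
So $(M,C)$ has a uniform error bound exactly when $f_{C_0}$ is regular.

\begin{Example}\label{Ex1}{\rm
Two familiar mappings show that regularity alone does not give our conclusions. The mapping
$$(a,b)\mapsto(|a|-|b|,\ |a+b|-|a-b|)$$
is a piecewise linear version of complex squaring. It sends the eight sectors bounded by the axes and diagonals linearly onto the four quadrants, winding twice. It is regular but has no continuous right inverse near $0$.

The homogeneous Hopf mapping $(a,b)\mapsto(2a\bar b,|a|^2-|b|^2)/\|(a,b)\|$ from $\mathbb C^2$ to $\mathbb C\times\R$, with value $0$ at $0$, is Lipschitzian and regular. It lowers the dimension, yet all its fibers are compact.}
\end{Example}

\begin{Example}\label{Ex2}{\rm
The selection in Theorem~\ref{T2} cannot be prescribed even at one point. In particular, it cannot be obtained by continuing an arbitrary local selection. Put $\gamma(t)=\min\{t,2t\}$ and
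$$f(z)=\big(|z_1|+\gamma(z_2)+\gamma(z_3),\ |z_2|-|z_3|\big).$$
This is a normal mapping with $C_0=\R^3_+$.

To check regularity, take $y\ne0$ and write $\langle y,f(z)\rangle=\sum_i\phi_i(z_i)$. Some $\phi_i$ is strictly monotone or is positive away from $0$. Indeed, if $y_1>0$, take $\phi_1$. If $y_1\le0$, assume $y_2\ge0$ by symmetry, and take $\phi_2$ if $y_1+y_2\ne0$ and $\phi_3$ otherwise. Since there are only finitely many directional derivative mappings $f'(z;\cdot)$, compactness gives $c>0$ with
$$\max_{\|v\|=1}\langle y,f'(z;v)\rangle\ge2c\|y\|\quad\mbox{for all }z,y.$$
Hence every minimizer of $z\mapsto\|f(z)-w\|+c\|z-z_0\|$ solves $f(z)=w$. This gives~\eqref{reg} with $\kappa=1/c$.

Suppose that $\sigma$ is a continuous right inverse of $f$ on $\R^2$ with $\sigma(2,0)=(0,1,1)$. On the half-plane $w_2>0$, the function $\sigma_2$ does not vanish, so it is positive. Likewise, $\sigma_3>0$ for $w_2<0$. On the whole line $w_2=0$ we then have $\sigma_2,\sigma_3\ge0$, hence $w_1\ge0$, which is absurd. Note also that $f^{-1}(1,1)$ is disconnected: it contains $(0,1,0)$ and $(3,-1,0)$ but misses the plane $z_2=0$. Formula~\eqref{real} turns $f$ into an AVI with the same properties.}
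\end{Example}

\section{Properties of Regular Normal Mappings}\label{S3}

In this section $E$ and $W$ are Euclidean spaces, $n=\dim E$, and $m=\dim W$. If a normal mapping from $E$ to $W$ is regular, then $n\ge m$, because it is a Lipschitzian surjection.

The next theorem is our main tool. Its proof is guided by the classical fact that strictly semimonotone matrices have degree one in linear complementarity theory (see~\cite{CPS}).

\begin{Theorem}\label{key}
Let $K\subset E$ be a closed convex cone, and let $f_K:E\to W$ be regular. If $m\ge1$, there is a continuous mapping $\sigma$ from the unit sphere $\Sigma$ of $W$ to $E$ such that
\begin{equation}\label{hom}
(1-t)w+tf_K(\sigma(w))\ne0\quad\mbox{for all }w\in\Sigma,\ t\in[0,1].
\end{equation}
If $n>m\ge0$, then $f_K(\zeta)=0$ for some $\zeta\ne0$.
\end{Theorem}

\Proof The case $m=0$ is trivial, so let $m\ge1$. Let $\kappa$ be as in~\eqref{reg}, and put $\beta=\max\{\|A\|,\|B\|\}$.

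\smallskip
{\sc Claim 1.} \textit{For all $x\in K$, $a\in N_K(x)$, and $y\in W$, one has}
\begin{equation}\label{dual}
\|y\|\le\kappa\big(\|A^*y-a\|+d(x+B^*y,K)\big).
\end{equation}

Assume $y\ne0$. Since $f_K(x)=Ax$, for each $t>0$ there is $z_t$ with $f_K(z_t)=Ax+ty$ and $\|z_t-x\|\le\kappa t\|y\|$. Put $x_t=P_Kz_t$ and $u_t=z_t-x_t$. Both $\|x_t-x\|$ and $\|u_t\|$ are at most $\kappa t\|y\|$.

Let $p=P_K(x+B^*y)$ and $r=x+B^*y-p$. Then $B^*y=r+(p-x_t)+(x_t-x)$. Using $\langle a,x_t-x\rangle\le0$ and $\langle p-x_t,u_t\rangle\le0$, we get
\begin{align*}
t\|y\|^2&=\langle A^*y,x_t-x\rangle+\langle B^*y,u_t\rangle\\
&\le\kappa t\|y\|\big(\|A^*y-a\|+\|r\|+\kappa t\|y\|\big).
\end{align*}
Dividing by $t\|y\|$ and letting $t\downarrow0$ proves the claim.

\smallskip
Fix $\lambda>4\kappa^2\beta^2$, and then fix $\delta>0$ with $2\kappa\delta(1+\beta^2+\lambda\beta^2)<1$. For $w\in\Sigma$, let $x$ be the minimizer of $\|w-Ax\|^2+\delta^2\|x\|^2$ over $K$. By strong convexity, $x$ is unique and depends continuously on $w$. Define
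$$y=w-Ax,\quad p=P_K(x+B^*y),\quad r=P_{K^\circ}(x+B^*y),\quad\sigma(w)=p+\lambda r.$$
Then $\sigma$ is continuous and $f_K(\sigma(w))=Ap+\lambda Br$. Since $x\in K$, both $\|p-x\|$ and $\|r\|$ are at most $\beta\|y\|$.

Comparing $x$ with the feasible point $0$ gives $\delta\|x\|\le1$. The optimality condition says that $a:=A^*y-\delta^2x$ belongs to $N_K(x)$. In particular, $\langle a,x\rangle=0$. This equality and~\eqref{dual} yield
\begin{equation}\label{two}
\langle y,Ax\rangle\ge0,\qquad\|r\|\ge\|y\|/\kappa-\delta.
\end{equation}
We distinguish two cases.

a) $\|y\|<2\kappa\delta$. Then
$$\|f_K(\sigma(w))-w\|=\|A(p-x)+\lambda Br-y\|\le(1+\beta^2+\lambda\beta^2)\|y\|<1,$$
which implies~\eqref{hom}.

b) $\|y\|\ge2\kappa\delta$. By~\eqref{two}, $\|r\|\ge\|y\|/(2\kappa)$. Moreover, $\langle B^*y,r\rangle=\langle p+r-x,r\rangle\ge\|r\|^2$. Therefore
\begin{align*}
\langle y,f_K(\sigma(w))\rangle&=\langle y,Ax\rangle+\langle y,A(p-x)\rangle+\lambda\langle B^*y,r\rangle\\
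&\ge\Big(\frac{\lambda}{4\kappa^2}-\beta^2\Big)\|y\|^2>0.
\end{align*}
Also $\langle y,w\rangle\ge\|y\|^2>0$, so~\eqref{hom} holds again.

By~\eqref{hom}, $f_K\circ\sigma$ is homotopic in $W\setminus\{0\}$ to the inclusion of $\Sigma$. Hence $f_K$ induces a surjection of reduced homology groups
\begin{equation}\label{onto}
\widetilde H_{m-1}\big(E\setminus f_K^{-1}(0)\big)\longrightarrow\widetilde H_{m-1}(W\setminus\{0\})\cong\mathbb Z.
\end{equation}
If $n>m$, then $\widetilde H_{m-1}(E\setminus\{0\})=0$, so $f_K^{-1}(0)\ne\{0\}$. \QED

We pass from cones to convex sets through the recession mapping, a device used for piecewise affine error bounds by Gowda~\cite{Go}.

\begin{Proposition}\label{convex}
Let $C\subset E$ be nonempty, closed, and convex, and let $f_C:E\to W$ be regular. Put $K=C^\infty$. Then $t^{-1}f_C(t\,\cdot)\to f_K$ locally uniformly as $t\to\infty$, and $f_K$ is regular. For all $w\in W$ and all integers $j\ge0$,
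$$\dim\big(f_C^{-1}(w)\times\R^j\big)\ge n-m+j.$$
If $n>m$, then $f_C^{-1}(w)$ is unbounded.
\end{Proposition}

\Proof For $x_0\in C$, the sets $(C-x_0)/t$ decrease to $K$. So the nonexpansive mappings $t^{-1}P_C(t\,\cdot)=P_{C/t}$ converge to $P_K$ pointwise, hence locally uniformly. The mappings $t^{-1}f_C(t\,\cdot)$ satisfy~\eqref{reg} with the same constant, and so does their limit $f_K$.

The dimension estimate is trivial for $m=0$. For $m\ge1$, take $\sigma$ from Theorem~\ref{key}. The mappings $t^{-1}(f_C(t\sigma(\cdot))-w)$ converge to $f_K\circ\sigma$ uniformly on $\Sigma$. For large $t$, they are therefore homotopic in $W\setminus\{0\}$ to the inclusion. It follows that $\widetilde H_{m-1}(E\setminus f_C^{-1}(w))\ne0$.

The same is then true of the complement of $Z=f_C^{-1}(w)\times\R^j$ in $E\times\R^j$. By Alexander duality~\cite[Chapter~6]{Sp}, the compact set $Z\cup\{\infty\}$ has nonzero reduced \v Cech cohomology in degree $n+j-m$. Its dimension is thus at least $n+j-m$. Adding one point to the nonempty set $Z$ does not raise its dimension (see~\cite{HW} for these two facts), and the estimate follows.

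If $n>m$, take $\zeta\ne0$ with $f_K(\zeta)=0$. Then $d(t\zeta,f_C^{-1}(w))\le\kappa\|f_C(t\zeta)-w\|=o(t)$, so the fiber is unbounded. \QED

The next lemma removes variables that enter linearly.

\begin{Lemma}\label{split}
Let $D:V\to Y$ be a bounded linear operator between Hilbert spaces, and let $\psi:E\to Y$ be Lipschitzian with values in a finite-dimensional subspace. Suppose that $f(z,v)=\psi(z)+Dv$ is regular. Then $D(V)$ is closed, $W=D(V)^\perp$ is Euclidean, and $g=P_W\psi:E\to W$ is regular. With $D^\dagger$ denoting the Moore--Penrose inverse,
\begin{equation}\label{fiber}
f^{-1}(y)=\big\{\big(z,D^\dagger(y-\psi(z))+v_0\big):\ g(z)=P_Wy,\ v_0\in\ker D\big\}.
\end{equation}
\end{Lemma}

\Proof Since $f$ is surjective, $D(V)$ has finite codimension and hence is closed. The equation $Dv=y-\psi(z)$ is solvable exactly when $g(z)=P_Wy$, which gives~\eqref{fiber}. For $z\in E$ and $v=-D^\dagger\psi(z)$, we have $f(z,v)=g(z)$. Thus, for $w\in W$,
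$$d(z,g^{-1}(w))\le d((z,v),f^{-1}(w))\le\kappa\|g(z)-w\|,$$
and $g$ is regular. \QED

Each cone of $\mathcal K$ is reducible, at each of its nonzero points, to a cone of $\mathcal K$ in a space of smaller dimension (cf.~\cite[Section~3.4.4]{BS}). It suffices to treat the factors separately. At an interior point, reduce to the zero space. Otherwise, use the projection onto the span of the active normals for a polyhedral cone, the function $\|x'\|-x_0$ for the cone $\{x_0\ge\|x'\|\}$, and the Schur complement of a maximal positive definite block for the semidefinite cone. Lifting such reductions to normal vectors is also a step in~\cite{MS}.

\begin{Lemma}\label{chart}
Let a closed convex set $C\subset X$ be reducible at $\bar x$ to a cone $K\in\mathcal K$, and let $\bar u\in N_C(\bar x)$. Then there are a cone $K'\in\mathcal K$ in a Euclidean space $E'$, a Hilbert space $V$, and a $C^1$ mapping $\Phi$ such that
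$$\chi(z,v)=\Phi(P_{K'}z,\,z-P_{K'}z,\,v)$$
is a bi-Lipschitzian homeomorphism from a neighborhood of $0$ in $E'\times V$ onto a neighborhood of $\chi(0)=(\bar x,\bar u)$ in ${\rm gph}\,N_C$. If $C\in\mathcal K$ and $(\bar x,\bar u)\ne0$, one can arrange that $\dim E'<\dim X=\dim E'+\dim V$.
\end{Lemma}

\Proof Put $V_1=\ker\Xi'(\bar x)$. The mapping $\theta(x)=(\Xi(x),P_{V_1}(x-\bar x))$ is a local $C^2$ diffeomorphism that takes $C$ to $K\times V_1$. Hence $N_C(x)=\Xi'(x)^*N_K(\Xi(x))$ for $x\in C$ near $\bar x$. Write $\bar u=\Xi'(\bar x)^*\bar\mu$. The $C^1$ mapping
$$(a,\mu,v)\mapsto(x,\Xi'(x)^*\mu),\qquad x=\theta^{-1}(a,v),$$
sends a neighborhood of $(0,\bar\mu,0)$ in ${\rm gph}\,N_K\times V_1$ onto a neighborhood of $(\bar x,\bar u)$ in ${\rm gph}\,N_C$. Its inverse is also the restriction of a $C^1$ mapping, since $\Xi'(x)\Xi'(x)^*$ is invertible. If $\bar\mu=0$, take $K'=K$ and $V=V_1$.

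If $\bar\mu\ne0$, note that interchanging the two coordinates maps ${\rm gph}\,N_K$ onto ${\rm gph}\,N_{K^\circ}$. Apply the same construction to $K^\circ$ at the point $\bar\mu$ with normal vector $0$. The new multiplier is $0$, so composing the two changes of variables gives $\Phi$.

For the last assertion, use a reduction that lowers the dimension in the first step if $\bar x\ne0$. If $\bar x=0$, let $\Xi$ be the identity. Then $\bar\mu=\bar u\ne0$, and the second step lowers the dimension. \QED

\begin{Proposition}\label{local}
Let $K\subset E$ belong to $\mathcal K$, let $V,Y$ be Hilbert spaces, and let $\Psi$ be a $C^1$ mapping from a neighborhood of $0$ in $E\times E\times V$ to $Y$ with $\Psi(0)=0$. Suppose that $\varphi(z,v)=\Psi(P_Kz,z-P_Kz,v)$ is regular around $0$. Then $\varphi$ has a Lipschitzian right inverse near $0$ that vanishes at $0$. Moreover, one of the following holds:

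{\rm (i)} $\varphi$ is a local homeomorphism at $0$;

{\rm (ii)} $0$ is not isolated in $\varphi^{-1}(0)$ and, if $V$ and $Y$ are Euclidean, $n+\dim V>\dim Y$.
\end{Proposition}

\Proof We use strong induction on $n$. Write $\Psi'(0)=(A,B,D)$, and put
$$\psi(z)=AP_Kz+B(z-P_Kz),\qquad f(z,v)=\psi(z)+Dv,\qquad e=\varphi-f.$$
The mapping $e$ has arbitrarily small Lipschitz constants near $0$. By Lemma~\ref{LG} and homogeneity, $f$ is regular. Lemma~\ref{split} gives a regular normal mapping $g:E\to W$ over $K$. In particular, $n\ge m$.

Let $\zeta\in E\setminus\{0\}$. By Lemma~\ref{chart}, a bi-Lipschitzian change of variables near $\zeta$ puts $g-g(\zeta)$ in the form considered in the proposition, with $\dim E'<n$ and a domain of total dimension $n$. By induction, $g$ has a Lipschitzian right inverse near $g(\zeta)$ that sends $g(\zeta)$ to $\zeta$. If $n=m$, then $g$ is also a local homeomorphism at $\zeta$.

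\smallskip
{\sc Claim 2.} \textit{If $n=m$, then $g$ is bijective and $g^{-1}$ is Lipschitzian.}

For $n\le1$, a positively homogeneous surjection is bijective. Let $n\ge2$. Since $g$ is locally injective away from $0$, it cannot vanish on a ray. Hence $\|g(z)\|/\|z\|$ is bounded above and away from zero. Thus $g:E\setminus\{0\}\to W\setminus\{0\}$ is a proper local homeomorphism, and so is a covering with connected total space. For $n\ge3$ the base is simply connected. For $n=2$, \eqref{onto} shows that $g$ is surjective on fundamental groups. In both cases the covering has one sheet. Regularity makes $g^{-1}$ Lipschitzian, which proves the claim.

\smallskip
Suppose first that $n=m$ and $\ker D=\{0\}$. By~\eqref{fiber} and Claim~2, $f$ has a Lipschitzian inverse. Hence $\varphi=f+e$ is injective near $0$. Being regular around $0$, it has a Lipschitzian local inverse, and (i) holds.

Now suppose that $n-m+\dim\ker D>0$. For Euclidean $V$ and $Y$, this number equals $n+\dim V-\dim Y$. We choose $v_0\in\ker D$ and a Lipschitzian mapping $z:W\times\R_+\to E$ with $g(z(w,t))=w$ as follows.

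a) If $n=m$, take $v_0\ne0$ and $z(w,t)=g^{-1}(w)$.

b) If $n>m$, take $v_0=0$. Theorem~\ref{key} gives $\zeta\ne0$ with $g(\zeta)=0$. Let $\tau$ be a right inverse of $g$ on a ball $\|w\|\le\delta$, with Lipschitz constant $L$ and $\tau(0)=\zeta$. Put $z(0,0)=0$ and, otherwise,
$$z(w,t)=\rho\,\tau(w/\rho),\qquad\rho=t+\|w\|/\delta.$$
Homogeneity gives $g(z(w,t))=w$. The mapping $z$ is Lipschitzian because
$$\|\rho\tau(w/\rho)-\rho'\tau(w'/\rho')\|\le L\|w-w'\|+(L\delta+\sup\|\tau\|)\,|\rho-\rho'|.$$

In both cases, define
$$p(y,t)=\big(z,\ D^\dagger(y-\psi(z))+tv_0\big),\qquad z=z(P_Wy,t).$$
Then $p$ is Lipschitzian, $f(p(y,t))=y$, and $p(0,t)=tp(0,1)$ with $p(0,1)\ne0$.

Choose $r>0$ so that $e\circ p$ has Lipschitz constant $1/2$, for the norm $\|y\|+|t|$, on the set $\{\|y\|\le r,\ 0\le t\le r\}$. For $\|y\|\le r/4$ and $0\le t\le r/2$, the mapping $y'\mapsto y-e(p(y',t))$ is a contraction of the closed ball of radius $r$. Its fixed point $y'(y,t)$ is Lipschitzian in $(y,t)$, vanishes at $(0,0)$, and satisfies
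$$\varphi\big(p(y'(y,t),t)\big)=y.$$
Taking $t=0$ gives the required right inverse. Taking $y=0$ gives zeros $p_t$ of $\varphi$ that tend to $0$ as $t\downarrow0$. If $p_t=0$ for some $t>0$, then $y'(0,t)=f(p_t)=0$, whence $p_t=tp(0,1)\ne0$, a contradiction. So (ii) holds. \QED

For the global result we need an exact description of a polyhedral projection far out along a ray.

\begin{Lemma}\label{infinity}
Let $C\subset E$ be a nonempty polyhedral convex set, and let $\zeta\in E$. Put $\xi=P_{C^\infty}\zeta$ and $\eta=\zeta-\xi$. Then there are $\lambda>0$ and a nonempty polyhedral convex set $C'$ such that $C'+\R\xi=C'$, the function $\langle\eta,\cdot\rangle$ is constant on $C'$, and
$$P_C(z+t\zeta)=P_{C'}z+t\xi\quad\mbox{whenever}\quad t\ge\lambda(1+\|z\|).$$
\end{Lemma}

\Proof Write $C=\{x:\langle a_i,x\rangle\le\alpha_i,\ i\in I\}$ with $I$ finite. Then $\langle a_i,\xi\rangle\le0$ for all $i$. Put $I_0=\{i:\langle a_i,\xi\rangle=0\}$.

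Since $\eta\in(C^\infty)^\circ$, the function $\langle\eta,\cdot\rangle$ attains its maximum over $C$ at some $\hat x$. Thus $\eta=\sum_{i\in J}\mu_ia_i$, where $\mu_i>0$ and the constraints in the possibly empty set $J$ are active at $\hat x$. As $\langle\eta,\xi\rangle=0$, we have $J\subset I_0$. The set
$$C'=\{x:\ \langle a_i,x\rangle\le\alpha_i\ (i\in I_0\setminus J),\ \ \langle a_i,x\rangle=\alpha_i\ (i\in J)\}$$
contains $\hat x$ and has the first two required properties.

Let $x=P_{C'}z$. Then $z-x=\sum\nu_ia_i$, where the sum runs over the indices of $I_0$ active at $x$, and $\nu_i\ge0$ for $i\notin J$. By Carath\'eodory's theorem, the $a_i$ with $\nu_i\ne0$ may be taken linearly independent. So $\|x\|$ and all $|\nu_i|$ are bounded by a fixed multiple of $1+\|z\|$.

Consequently, there is $\lambda>0$ such that $t\ge\lambda(1+\|z\|)$ implies
$$\langle a_i,x+t\xi\rangle\le\alpha_i\quad(i\notin I_0),\qquad\nu_i+t\mu_i\ge0\quad(i\in J).$$
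The constraints in $I_0$ have the same values at $x$ and at $x+t\xi$. Hence $x+t\xi\in C$ and $z-x+t\eta\in N_C(x+t\xi)$, which is the desired formula. \QED

\begin{Proposition}\label{global}
Let $C\subset E$ be a nonempty polyhedral convex set, and let $f_C:E\to W$ be regular. Then $f_C$ has a piecewise affine right inverse on $W$. If $n=m$, then $f_C$ is bijective.
\end{Proposition}

\Proof Put $K=C^\infty$. By Proposition~\ref{convex}, $f_K$ is regular.

Suppose that $n=m$; this case is essentially that of~\cite{GS,Ro92}. By~\eqref{crit} and Proposition~\ref{local}, $f_C$ is a local homeomorphism at every point. The same proposition makes $f_K$ injective near $0$, so $f_K^{-1}(0)=\{0\}$. Since $t^{-1}f_C(t\,\cdot)\to f_K$ uniformly on the unit sphere, $f_C$ is proper. It is therefore a covering of $W$, hence a homeomorphism. Its affine pieces on full-dimensional polyhedra are invertible, so its inverse is piecewise affine.

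For $n>m$ we use induction on $n$. By Theorem~\ref{key}, there is $\zeta\ne0$ with $f_K(\zeta)=0$. In the notation of Lemma~\ref{infinity}, this means $A\xi+B\eta=0$. That lemma gives
\begin{equation}\label{shift}
f_C(z+t\zeta)=f_{C'}(z)\quad\mbox{whenever}\quad t\ge\lambda(1+\|z\|).
\end{equation}
In particular, $f_{C'}$ is a locally uniform limit of translates of $f_C$, so it is regular.

Put $V={\rm span}\{\xi,\eta\}$ and $E_0=V^\perp$. Then $\dim E_0<n$ and $C'=x_0+C_0+\R\xi$, where $x_0\in\R\eta$ and $C_0\subset E_0$ is polyhedral convex. For $z\in E_0$ and $v\in V$,
$$f_{C'}(z+v)=f_{C_0}(z)+Dv+(A-B)x_0,\qquad Dv=AP_{\R\xi}v+BP_{\R\eta}v.$$
Subtract the constant term and apply Lemma~\ref{split}. The resulting mapping $g$ is a regular normal mapping on $E_0$ over $C_0$. By induction, it has a piecewise affine right inverse. Formula~\eqref{fiber} with $v_0=0$ then gives a piecewise affine right inverse $\tau$ of $f_{C'}$.

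Let $\|\cdot\|_1$ be the $\ell_1$-norm in an orthonormal basis of $E$. It is piecewise affine and dominates $\|\cdot\|$. By~\eqref{shift},
$$w\mapsto\tau(w)+\lambda\big(1+\|\tau(w)\|_1\big)\zeta$$
is a piecewise affine right inverse of $f_C$. \QED

\section{Proofs of the Main Results}\label{S4}

It remains to transfer the results of Section~\ref{S3} to the Hilbert space $X$.

\medskip
\noindent{\bf Proof of Theorem~\ref{T1}.} Write $C=C_0+V$, where $C_0\subset E$, $V=E^\perp$, and $n=\dim E<\infty$. By Lemma~\ref{equiv}, the mapping $f$ defined there is regular. For $z\in E$ and $v\in V$,
$$f(z+v)=\psi(z)+Dv,\qquad\psi(z)=MP_{C_0}z+z-P_{C_0}z,\quad D=M|_V.$$
By Lemma~\ref{split}, $D(V)$ is closed, $W=D(V)^\perp$ has a finite dimension $m$, and $g=P_W\psi$ is a regular normal mapping over $C_0$. Thus $n\ge m$, and $M(X)\supset D(V)$ has finite codimension.

The linear mapping $P_WM|_E:E\to W$ has kernel isomorphic to $\ker M/\ker D$ and cokernel isomorphic to $X/M(X)$. Hence
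$$k={\rm ind}\,M=\dim\ker D+n-m\ge0.$$
By~\eqref{corr} and~\eqref{fiber}, there is a bi-Lipschitzian homeomorphism
\begin{equation}\label{product}
S(q)\cong g^{-1}(-P_Wq)\times\ker D.
\end{equation}
Proposition~\ref{convex}, applied with every finite $j\le\dim\ker D$, gives $\dim S(q)\ge k$. If $k>0$, then $n>m$ or $\ker D\ne\{0\}$. So one of the two nonempty factors in~\eqref{product} is unbounded.

Now let $C_0$ be polyhedral convex. If $k=0$, then $n=m$ and $\ker D=\{0\}$, so $S(q)$ is a singleton by Proposition~\ref{global}.

For general $k$, the space $E$ is covered by finitely many full-dimensional polyhedra on which $g$ is affine. Each of these affine mappings is surjective, since $g$ is open. Every fiber of $g$ is therefore a finite union of polyhedra of dimension at most $n-m$.

On the other hand, by~\eqref{crit}, a fiber coincides near any of its points $z$ with $z+g_K^{-1}(0)$, where $g_K$ is a normal mapping over a polyhedral convex cone $K$. This mapping is regular around $0$, hence regular. By Proposition~\ref{convex}, the cone $g_K^{-1}(0)$ has dimension at least $n-m$. So every neighborhood of $z$ in the fiber contains a polyhedron of dimension $n-m$. Together with~\eqref{product}, this shows that every nonempty relatively open subset of $S(q)$ has dimension $k$. \QED

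\noindent{\bf Proof of Theorem~\ref{T2}.} Keep the notation of the preceding proof. By Proposition~\ref{global}, $g$ has a piecewise affine right inverse $\tau:W\to E$. Put
$$z(q)=\tau(-P_Wq),\qquad s(q)=P_{C_0}z(q)-D^\dagger\big(q+\psi(z(q))\big).$$
The mapping $s$ is piecewise affine on $X$. By~\eqref{fiber} and~\eqref{corr}, $s(q)\in S(q)$ for every $q$. \QED

\noindent{\bf Proof of Theorem~\ref{T3}.} Put $\bar u=-F(\bar x)-\bar q$, and take $\chi$ from Lemma~\ref{chart}. Define $\Gamma(x,u)=-F(x)-u-\bar q$ and $\varphi=\Gamma\circ\chi$. Then $\varphi$ has the form considered in Proposition~\ref{local}, and
$$\varphi^{-1}(y)=\chi^{-1}\big(\{(x,-F(x)-\bar q-y):\ x\in S_F(\bar q+y)\}\big).$$
Since $F$ is Lipschitzian near $\bar x$ and $\chi$ is bi-Lipschitzian, $\varphi^{-1}$ has the Aubin property at $(0,0)$. By Lemma~\ref{LG}, $\varphi$ is regular around $0$.

Let $\tau$ be the right inverse given by Proposition~\ref{local}. The first component of $\chi(\tau(q-\bar q))$ is the required selection $s(q)$. If $\bar x$ is isolated in $S_F(\bar q)$, then $0$ is isolated in $\varphi^{-1}(0)$. So alternative (i) of that proposition holds, and the graphs of $S_F$ and $s$ coincide near $(\bar q,\bar x)$. \QED

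\end{document}
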